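# A Coin-tossing Proof of the Quantum-inspired Bound for General Minimum Conical Hull Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general minimum conical hull problem underlies several estimation tasks in machine learning. Du, Hsieh, Liu and Tao gave a quantum-inspired algorithm for it whose cost is polylogarithmic in the input size. We obtain their runtime and accuracy guarantees from a simpler algorithm, which samples a row and tosses coins whose bias is the cosine between that row and the projection direction. One second-moment identity gives the total variation bound, and Hoeffding's inequality locates the anchors. We make two conditions on the input explicit and prove that neither can be dropped.

## 1 Introduction

Maximum a posteriori estimation for matrix factorizations and many latent variable models can be recast geometrically: find a few rows of a matrix $Y$ whose cone contains every row of a matrix $X$ [2]. Divide-and-conquer anchoring (DCA) looks for these rows by projecting both matrices onto random directions $B_t$. Computing a dense projection requires reading the whole input.

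Du, Hsieh, Liu and Tao [1] avoid this cost by length-square sampling. Their main result has two parts. Theorem 6 of [1] bounds the runtime, with subproblems run in parallel, by

$$\max_{H\in\{X,Y\}}\ \tilde O\!\left(k_H^6\,\kappa_H^{12}\,\|H\|_F^6/\epsilon^6\right),\tag{1}$$

where $k_H$ is the rank and $\kappa_H$ the condition number. Theorem 7 of [1] says that the algorithm samples from the length-square distribution of $HB_t$ to within total variation distance $\epsilon$. The proof builds approximate singular vectors from two nested sketches, controls their orthogonality, estimates coordinates in the resulting basis, and applies rejection sampling.

We read this result as asserting that such an algorithm exists, and we prove it with a different algorithm. There are two ingredients. First, a constant number of accesses produces a $\pm1$ coin whose mean is exactly the cosine $c$ between a row and $B_t$. Second, the average $Z$ of $r$ such coins satisfies

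$$0\le Z^2\le1,\qquad \mathbb E Z^2=(1-1/r)\,c^2+1/r .$$

Accepting a sampled row with probability $Z^2$ therefore produces an exact mixture of the target distribution and the row distribution.

Two conditions need to be stated. The runtime bound needs a lower bound on $\|HB_t\|$. This is absent from the statements in [1], but Appendix E of [1] takes this norm to be $\Omega(1)$, and a weaker bound suffices here. Exact identification of anchors needs the gap assumed in [1, Theorem 5] to extend below the selection threshold, which is automatic when $X=Y$. Without either condition, the corresponding claim fails for every algorithm (Proposition 8). Our total variation guarantee needs neither.

**Related Work.** The closest earlier arguments fall into three groups.

1. Chen, Li, Sun, Yuan and Zhang [3] treat separable nonnegative matrix factorization, also through approximate singular vectors. They point out the difficulty caused by small $\|HB_t\|$.

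2. The shortest existing route we know to the sampling guarantee uses the tools of Chia, Gilyén, Li, Lin, Tang and Wang [4]. One approximates $HB_t$ by a few columns using approximate matrix multiplication [5], and bounds the probability that this fails. One then builds a dominating distribution for the linear combination, applies rejection sampling, and converts Euclidean error to total variation error. We keep only the rejection step, and compute its output law exactly.

3. Accepting a row with its exactly computed squared cosine is the thin matrix-vector routine of [6], also used in [1]. Our coin is a classical form of the Hadamard test. Bounded estimators for overlaps go back at least to Van den Nest [7], and we recall the symmetric one used here from Hinsche et al. [8]. An exact coin of probability $c^2$ cannot be made from signs of unknown mean $c$ [9]. A shifted square is simulated for another purpose in [10, Lemma C.3]. Our contribution is to combine these ideas so that the matrix approximation is no longer needed.

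Section 2 fixes the problem, Section 3 gives the algorithm and its cost, and Section 4 states its accuracy. All proofs are in the supplementary material.

## 2 Problem Setup

### 2.1 Notations

Write $H_i$ for row $i$ of $H$. For a nonzero vector $v$ and a nonzero matrix $H$, put

$$\mathcal P_v(i)=\frac{v(i)^2}{\|v\|^2},\qquad \mathcal P_H(i)=\frac{\|H_i\|^2}{\|H\|_F^2}.$$

The condition number $\kappa_H$ is the ratio of the largest to the smallest nonzero singular value. The inputs are $X\in\mathbb R^{n_X\times m}$ and $Y\in\mathbb R^{n_Y\times m}$. We set $n=n_X+n_Y$ and $F=\max\{\|X\|_F,\|Y\|_F\}$.

Throughout, $\epsilon,\eta\in(0,1)$, and $p$ is the number of subproblems. The notation $\tilde O$ hides factors polylogarithmic in $n,m,p$ and $1/\eta$.

### 2.2 General minimum conical hull problem

**Definition 1** ([2]). The matrix $X$ is *separable* with respect to $Y$ if, for some set $\mathcal A\subseteq[n_Y]$, every row of $X$ is a nonnegative combination of the rows $Y_i$ with $i\in\mathcal A$. The problem asks for a smallest such set. Its elements are called *anchors*.

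### 2.3 Divide-and-conquer anchoring

The version of DCA in [1] receives unit vectors $B_1,\dots,B_p$ and the number $k$ of anchors. Put $X_t=XB_t$ and $Y_t=YB_t$. With $(x_t,y_t)=(X_t,Y_t)$, subproblem $t$ asks for

$$\mathcal A_t=\arg\min_i\{y_t(i): y_t(i)\ge\tau_t\},\qquad \tau_t=\max_j x_t(j).\tag{2}$$

The scheme returns the $k$ most frequent indices among $\mathcal A_1,\dots,\mathcal A_p$. Ties are broken in favour of the smaller index.

As in [1], solving the problem means computing this output. The conditions under which $p=O(k\log k)$ directions reveal all anchors belong to the analysis of DCA [2]. They are not reproved in [1] or here.

### 2.4 The sampling form

Equation (5) of [1] rewrites the subproblem as

$$\mathcal A_t=\arg\min_i\{\mathcal P_{Y_t}(i):\mathcal P_{Y_t}(i)\ge\theta_t\},\qquad \theta_t=\frac{\|X_t\|^2}{\|Y_t\|^2}\max_j\mathcal P_{X_t}(j).\tag{3}$$

The ratio of norms is printed without squares in [1]. The squares are needed for (3) to agree with (2) on nonnegative projections. In general, (3) is rule (2) applied to the entrywise absolute values $(x_t,y_t)=(|X_t|,|Y_t|)$. We use this form unless we say otherwise.

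**Definition 2.** Subproblem $t$ has an *$\epsilon$-gap* if $\mathcal A_t$ exists and is the only index $i$ with

$$\theta_t-\epsilon\le\mathcal P_{Y_t}(i)\le\mathcal P_{Y_t}(\mathcal A_t)+\epsilon .$$

When $\theta_t=\mathcal P_{Y_t}(\mathcal A_t)$, for instance when $X=Y$, this is the gap condition of [1, Theorem 5], stated for the exact distribution. That theorem also assumes that $\mathcal P_{X_t}$ has a large and isolated maximum, which we do not need.

## 3 Main Algorithm

### 3.1 Length-square sampling operations

**Definition 3.** A matrix $H$ supports *length-square sampling* if, in polylogarithmic time, one can read an entry, a row norm or $\|H\|_F$, and can sample from $\mathcal P_H$ or from $\mathcal P_{H_i}$ for a nonzero row. A vector is treated as a matrix with one row.

As in [1, Algorithm 2], we assume this access to $X$, $Y$ and every $B_t$. Real arithmetic and scalar random draws have unit cost.

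### 3.2 The implementation of the algorithm

There is no preprocessing step. Both procedures below call one subroutine, defined for a matrix $H$ and a unit vector $b$.

> **Algorithm 1: Probe$(H,b,r)$.**
> 1. Draw $i\sim\mathcal P_H$, and write $u=H_i/\|H_i\|$.
> 2. Toss $r$ independent coins. For each, draw $j\sim\frac12(\mathcal P_u+\mathcal P_b)$, and give the coin the value $\pm1$ with probability $\dfrac{(u(j)\pm b(j))^2}{2(u(j)^2+b(j)^2)}$.
> 3. Return $i$ and the average $Z$ of the coins.

A probe costs $\tilde O(r)$. The next procedure samples from the projection $Hb$.

> **Algorithm 2: Sample$(H,b,\epsilon)$.** For $\ell=1,2,\dots$:
> 1. Let $(i,Z)=\text{Probe}(H,b,r_\ell)$, where $r_\ell=\ell(\ell+1)\lceil1/\epsilon\rceil$.
> 2. With probability $Z^2$, output $i$ and stop.

The anchors can be read directly from the probes.

> **Algorithm 3: Anchors$(\Delta)$.** Let $N=\lceil 2F^2\Delta^{-2}\ln(3np/\eta)\rceil$.
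>
> *Divide step.* For each $t$:
> 1. For $H\in\{X,Y\}$, run Probe$(H,B_t,N)$ independently $N$ times. Set $\hat H_t(i)=\|H_i\|Z$, using the first probe that returned $i$. Set $\hat H_t(i)=0$ if there was none.
> 2. With $(\hat x_t,\hat y_t)=(|\hat X_t|,|\hat Y_t|)$, let
> $$\hat{\mathcal A}_t=\arg\min_i\{\hat y_t(i):\hat y_t(i)\ge\max_j\hat x_t(j)-2\Delta\}.$$
> Choose arbitrarily if no index qualifies.
>
> *Conquer step.* Return the $k$ most frequent indices among the $\hat{\mathcal A}_t$.

Only sampled coordinates are stored. The others are all zero, so the smallest unsampled index represents them in step 2. A subproblem therefore costs $\tilde O(N^2)$.

**Theorem 4 (Post-selection).** *Let $\Delta>0$. With probability at least $1-\eta$, every $t$ for which $\mathcal A_t$ exists satisfies*

$$\tau_t-4\Delta\le y_t(\hat{\mathcal A}_t)\le y_t(\mathcal A_t)+2\Delta .$$

*The same holds for the signed rule (2) if the absolute values in step 2 are omitted.*

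### 3.3 Computation complexity of the algorithm

**Theorem 5 (Main theorem).** *Suppose that $X$, $Y$ and the unit vectors $B_t$ support length-square sampling, and that $\|X_t\|,\|Y_t\|\ge\beta>0$ for all $t$. Run Algorithm 3 with $\Delta=\beta\epsilon/8$.*

1. *If every subproblem has an $\epsilon$-gap, then with probability at least $1-\eta$ we have $\hat{\mathcal A}_t=\mathcal A_t$ for all $t$, so the output is that of DCA.*
2. *Each subproblem takes time $\tilde O(F^4/(\beta^4\epsilon^4))$. The conquer step takes time $\tilde O(p)$.*
3. *Algorithm 2 samples from $\mathcal P_{X_t}$ or $\mathcal P_{Y_t}$, to within total variation distance $\epsilon$, in expected time $\tilde O(F^6/(\beta^6\epsilon))$.*

*The costs per subproblem and per sample are within (1) when $\beta=\Omega(1)$. More generally, they are within (1) when $\beta=\Omega(1/(k_H\kappa_H^2))$, where $H$ is the input of larger Frobenius norm.*

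## 4 Correctness of The Algorithm

The next theorem gives the guarantee of [1, Theorem 7] with no failure probability. It holds at every rank and condition number, and the sampler does not need to know $\|Hb\|$.

**Theorem 6.** *Suppose that $H$ and the unit vector $b$ support length-square sampling, and that $Hb\ne0$. Put $\gamma=\|Hb\|^2/\|H\|_F^2$. Algorithm 2 stops almost surely, and its output has law*

$$(1-\lambda)\,\mathcal P_{Hb}+\lambda\,\mathcal P_H\qquad\text{for some }\lambda\in[0,\epsilon].$$

*In particular, this law is within total variation distance $\epsilon$ of $\mathcal P_{Hb}$. The expected number of coins is at most $2\lceil1/\epsilon\rceil/\gamma^3$.*

## 5 Conclusion

Sampling from a projection and finding its anchor both reduce to tossing coins on sampled rows. Singular vectors play no part, and the cost is governed by $\|H\|_F/\|HB_t\|$. Rank and conditioning are one way to control this ratio: it is at most $\sqrt{k_H}\,\kappa_H$ when $B_t$ lies in the row space of $H$. Under separability, a normalized row of $X$ lies in both row spaces.

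---

# Supplementary Material

Sections A–D contain the whole proof. Its only outside input is Hoeffding's inequality [11]: the average $Z$ of $N$ independent $\pm1$ variables of mean $c$ satisfies $\Pr[|Z-c|>\delta]\le2e^{-N\delta^2/2}$. Sections E and F concern the hypotheses and are not used in the proof.

## A The Sampling Subroutine

Put $c_i=(Hb)(i)/\|H_i\|$, with $c_i=0$ for zero rows.

**Lemma 7.** *Given that Probe$(H,b,r)$ draws row $i$, its coins are independent with mean $c_i$, and $\mathbb E[Z^2\mid i]=(1-1/r)c_i^2+1/r$.*

*Proof.* Index $j$ is drawn with probability $(u(j)^2+b(j)^2)/2$. Hence a coin equals $\pm1$ with probability

$$\sum_j\frac{(u(j)\pm b(j))^2}{4}=\frac{\|u\pm b\|^2}{4}=\frac{1\pm c_i}{2}.$$

In the expansion of $(rZ)^2$, the $r$ diagonal terms equal $1$ and the other $r(r-1)$ terms have mean $c_i^2$. ∎

## B Post-selection (Proof of Theorem 4)

Fix $t$, a matrix $H\in\{X,Y\}$ and a row $i$, and take $b=B_t$. The event $|\hat H_t(i)-H_t(i)|>\Delta$ can occur in two ways.

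- Row $i$ is never drawn and $|H_t(i)|>\Delta$. Then $\|H_i\|>\Delta$, so $\mathcal P_H(i)\ge\Delta^2/F^2$. This case has probability at most $e^{-N\Delta^2/F^2}$.
- Row $i$ is drawn and its first probe has $|Z-c_i|>\Delta/F$. By Lemma 7 and Hoeffding's inequality, this has probability at most $2e^{-N\Delta^2/(2F^2)}$.

The sum is at most $\eta/(np)$. So with probability at least $1-\eta$, every entry of every $\hat x_t$ and $\hat y_t$ is within $\Delta$ of its true value. This holds with or without absolute values.

Assume this event and drop the subscript $t$. Write $a=\mathcal A_t$, $\hat a=\hat{\mathcal A}_t$ and $\hat\tau=\max_j\hat x(j)$, so that $|\hat\tau-\tau|\le\Delta$. The index $a$ qualifies in step 2, because $\hat y(a)\ge\tau-\Delta\ge\hat\tau-2\Delta$. Therefore

$$\tau-3\Delta\le\hat\tau-2\Delta\le\hat y(\hat a)\le\hat y(a)\le y(a)+\Delta .$$

Replacing $\hat y(\hat a)$ by $y(\hat a)$ costs at most $\Delta$ on each side. ∎

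## C Proof of Theorem 6

We have $\mathcal P_H(i)\,c_i^2=\gamma\,\mathcal P_{Hb}(i)$. By Lemma 7, round $\ell$, once reached, outputs $i$ with probability

$$\Big(1-\frac1{r_\ell}\Big)\gamma\,\mathcal P_{Hb}(i)+\frac1{r_\ell}\,\mathcal P_H(i).\tag{4}$$

Since $\gamma\le1$, these probabilities sum over $i$ to at least $\gamma$. Thus round $\ell$ is reached with probability $w_\ell\le(1-\gamma)^{\ell-1}$, and the algorithm stops almost surely.

Multiply (4) by $w_\ell$ and sum over $\ell$. The output law is a mixture of $\mathcal P_{Hb}$ and $\mathcal P_H$, in which the latter has weight

$$\lambda=\sum_{\ell\ge1}\frac{w_\ell}{r_\ell}\le\epsilon\sum_{\ell\ge1}\frac1{\ell(\ell+1)}=\epsilon .$$

The expected number of coins is

$$\sum_{\ell\ge1}w_\ell r_\ell\le\lceil1/\epsilon\rceil\sum_{\ell\ge1}\ell(\ell+1)(1-\gamma)^{\ell-1}=\frac{2\lceil1/\epsilon\rceil}{\gamma^3}.\qquad∎$$

## D The Complexity of The Algorithm (Proof of Theorem 5)

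The map $z\mapsto z^2/\|Y_t\|^2$ is increasing and $(2/\beta)$-Lipschitz on $[0,\|Y_t\|]$. This interval contains every $y_t(i)$, and it contains $\tau_t$ because $\mathcal A_t$ exists. The map sends $y_t(i)$ to $\mathcal P_{Y_t}(i)$ and $\tau_t$ to $\theta_t$. With $\Delta=\beta\epsilon/8$, the conclusion of Theorem 4 therefore gives

$$\theta_t-\epsilon\le\mathcal P_{Y_t}(\hat{\mathcal A}_t)\le\mathcal P_{Y_t}(\mathcal A_t)+\epsilon/2 .$$

The gap forces $\hat{\mathcal A}_t=\mathcal A_t$, which proves part 1.

Part 2 follows from $N=\tilde O(F^2/(\beta\epsilon)^2)$ and the cost of sorting $p$ indices. Part 3 is Theorem 6 with $\gamma\ge\beta^2/F^2$.

Finally, $F\ge\beta$ and $\epsilon<1$, so both costs are $\tilde O(F^6/(\beta\epsilon)^6)$. When $F=\|H\|_F$ and $1/\beta=O(k_H\kappa_H^2)$, this is within (1). ∎

## E Necessity of The Two Conditions

**Proposition 8.** *There are separable inputs with ranks, condition numbers and Frobenius norms $\Theta(1)$ on which each of the following tasks needs $\Omega(m)$ queries.*

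1. *Sampling from $\mathcal P_{Y_t}$ to within total variation distance $1/4$, or finding $\mathcal A_t$ with probability $3/4$, given a $\frac12$-gap but no lower bound on $\|Y_t\|$.*
2. *Finding $\mathcal A_t$ with probability $3/4$, given that $\|X_t\|,\|Y_t\|=\Omega(1)$, that $\mathcal P_{X_t}$ is a point mass, and that the values of $\mathcal P_{Y_t}$ differ by more than $1/2$.*

*Proof.* We use the standard device of hiding information in signs; see, for example, [12]. Let $m$ be a large multiple of $4$. Fix $b^0\in\{\pm m^{-1/2}\}^m$, and obtain $B_t$ by flipping its sign at a uniformly random position $j^*$.

No norm or sampling distribution depends on $j^*$. For fixed randomness, an algorithm making at most $Q$ queries behaves as it would on $b^0$, unless $j^*$ is among the positions it reads on $b^0$. It therefore identifies the half of $[m]$ containing $j^*$ with probability at most $1/2+Q/m$. Success probability $3/4$ requires $Q=\Omega(m)$. By Markov's inequality and truncation, the same holds for the expected number of queries.

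It remains to show that each task identifies this half. Let $u,v$ be the normalized indicator vectors of the first and second halves.

For part 1, let $X=Y$ have rows $u,v$, and let $b^0$ sum to zero on each half. Then $\mathcal P_{Y_t}$ is the point mass at the half containing $j^*$, and $\mathcal A_t$ is that index.

For part 2, let $Y$ have rows $u,2v$, let $X$ have the single row $v$, and let $b^0$ be positive.

- If $j^*$ is in the first half, then $\sqrt2\,Y_t=(1-4/m,\ 2)$ and $\sqrt2\,\tau_t=1$, so $\mathcal A_t=2$.
- Otherwise $\sqrt2\,Y_t=(1,\ 2-8/m)$ and $\sqrt2\,\tau_t=1-4/m$, so $\mathcal A_t=1$.

In both cases $\mathcal P_{Y_t}$ tends to $(1/5,4/5)$ as $m$ grows. ∎

## F Sparse and Gaussian Directions

Sparse and Gaussian directions are among the ensembles listed in [1], but they can violate the norm bound used there. Their anchors can still be found quickly, provided that the algorithm may draw the Gaussian directions itself. In this section $k$ and $\kappa$ bound the ranks and condition numbers of both inputs. Rule (3) does not depend on the length of $B_t$.

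**Proposition 9.**

1. *Suppose that $B_t$ is given as a list of $s$ nonzero entries, and that $\max_j\mathcal P_{X_t}(j)$ and $\mathcal P_{Y_t}(\mathcal A_t)$ are at least $\epsilon$. Then $\mathcal A_t$ can be found with probability $1-\eta$ in time $\tilde O(sk\kappa^2/\epsilon)$.*
2. *Suppose that $X$ is separable with respect to $Y$, and let $G\sim\mathcal N(0,I_m)$. In time $\tilde O(s)$ one can draw an $s$-sparse vector $B$ such that the laws of $(XB,YB)$ and $(XG,YG)$ are within total variation distance $\frac32k\kappa/\sqrt s$.*

*Proof.* Let $\sigma$ be the least nonzero singular value of $H$, so that $\|H\|_F^2\le k\kappa^2\sigma^2$. Projecting $b$ onto the row space of $H$ gives $|(Hb)(i)|\le\|H_i\|\,\|Hb\|/\sigma$. Hence $\mathcal P_{Hb}\le k\kappa^2\,\mathcal P_H$.

Draw $\lceil k\kappa^2\epsilon^{-1}\ln(2/\eta)\rceil$ rows from each matrix. With probability at least $1-\eta$, they include a maximizer of $\mathcal P_{X_t}$ and the index $\mathcal A_t$. Compute their projections exactly and apply (2) to the absolute values. This proves part 1.

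For part 2, let the columns of $V$ be an orthonormal basis of the row space of $Y$, and put $v_j=V^\top e_j$. By separability, $(XB,YB)$ is a function of $V^\top B$. Let $q_j=\|Ye_j\|^2/\|Y\|_F^2$. One samples from $q$ by drawing a row and then an entry. Taking $H=Y$ above, we have $\|Ye_j\|\ge\sigma\|v_j\|$, so $\|v_j\|^2\le k\kappa^2q_j$.

Draw independent indices $j_1,\dots,j_s\sim q$ and independent standard normals $g_1,\dots,g_s$. Set $B=\sum_\ell g_\ell\, e_{j_\ell}/\sqrt{sq_{j_\ell}}$. Given the indices, $V^\top B\sim\mathcal N(0,M)$, where

$$M=\frac1s\sum_\ell\frac{v_{j_\ell}v_{j_\ell}^\top}{q_{j_\ell}},\qquad \mathbb EM=I,\qquad \mathbb E\|M-I\|_F^2\le\frac1s\sum_{j:\,q_j>0}\frac{\|v_j\|^4}{q_j}\le\frac{k^2\kappa^2}{s}.$$

For positive definite $M$, the total variation distance between $\mathcal N(0,M)$ and $\mathcal N(0,I)$ is at most $\frac32\|M-I\|_F$ [13, Theorem 1.1]. For singular $M$ this bound exceeds $1$ and holds trivially. Since $V^\top G\sim\mathcal N(0,I)$, averaging over the indices completes the proof. ∎

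## References

[1] Y. Du, M.-H. Hsieh, T. Liu, D. Tao. A quantum-inspired algorithm for general minimum conical hull problems. arXiv:1907.06814, 2019.

[2] T. Zhou, J. Bilmes, C. Guestrin. Divide-and-conquer learning by anchoring a conical hull. NIPS 2014. arXiv:1406.5752.

[3] Z. Chen, Y. Li, X. Sun, P. Yuan, J. Zhang. A quantum-inspired classical algorithm for separable non-negative matrix factorization. arXiv:1907.05568, 2019.

[4] N.-H. Chia, A. Gilyén, T. Li, H.-H. Lin, E. Tang, C. Wang. Sampling-based sublinear low-rank matrix arithmetic framework for dequantizing quantum machine learning. *J. ACM*, 2022. arXiv:1910.06151.

[5] P. Drineas, R. Kannan, M. Mahoney. Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication. *SIAM J. Comput.* 36, 2006.

[6] A. Gilyén, S. Lloyd, E. Tang. Quantum-inspired low-rank stochastic regression with logarithmic dependence on the dimension. arXiv:1811.04909, 2018.

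[7] M. Van den Nest. Simulating quantum computers with probabilistic methods. *Quantum Inf. Comput.* 11, 2011.

[8] M. Hinsche, M. Ioannou, S. Jerbi, L. Leone, J. Eisert, J. Carrasco. Efficient distributed inner product estimation via Pauli sampling. Preprint, 2024.

[9] M. Keane, G. O'Brien. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* 4, 1994.

[10] Exact local sampling from coupling independence. arXiv:2612.31093, 2026.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[12] S. Chakrabarti, D. Herman, J. L. Kim, G. Ozgul. The quartic gap between quantum and dequantized algorithms for linear algebra is tight. arXiv:2610.42069, 2026.

[13] L. Devroye, A. Mehrabian, T. Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.
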